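# Momentum in place of control for simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annealing process can follow any cooling schedule if it is pushed by a velocity field that transports the Gibbs measures, but finding this field means solving a partial differential equation. Without the field, the known guarantee for diffusive annealing is quadratic in the Wasserstein length of the Gibbs curve. We show that a particle with momentum profits from the field without evaluating it. Suppose that a smooth objective on $\mathbb R^d$ admits a transporting field of length $\ell$ and strain $S$, a dimensionless measure of its spatial derivative and of the energy fluctuations. Started in equilibrium, and tuned with upper bounds on these quantities, one uncontrolled particle follows the Gibbs curve to accuracy $\varepsilon$ while travelling a distance of at most $4\sqrt{d+2}\,\ell S/\varepsilon^2$. We assume no convexity, no spectral gap and no time regularity of the field. For convex objectives one can take for $\ell$ the Wasserstein length, with $S$ logarithmic in the temperature ratio. Related bounds hold for randomized Hamiltonian Monte Carlo and for a bouncy particle process. Finally, for $d\ge3$, small $\varepsilon$ and large $S$, the distance bound is optimal in the worst case, up to an absolute constant, among all local methods with up to a constant times $S^2/\varepsilon^2$ interacting particles.

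## 1 Introduction

Simulated annealing searches for the minimum of a function $U\colon\mathbb R^d\to\mathbb R$ by keeping a particle close to the Gibbs measure $\mu_\beta\propto e^{-\beta U}$ while the inverse temperature $\beta$ grows. Molin, Ringh, Schauer and Sharma [19] view $\beta\mapsto\mu_\beta$ as a curve in Wasserstein space. They construct a velocity field with

$$\partial_\beta\mu_\beta+\nabla\cdot(v_\beta\mu_\beta)=0, \tag{1.1}$$

and show, under growth or Lipschitz assumptions on it, that a diffusion or a bouncy particle controlled by this field follows the curve exactly. The field is not available in practice, so they estimate it from a population of particles.

In this work we ask how much of the benefit of the control can be had by a method that only sees $U$ where its particles are. There are two points of reference. A particle carried by the exact field travels an expected distance of at most $\ell=\int\|v_\beta\|_{L^2(\mu_\beta)}\,d\beta$. The uncontrolled diffusion

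$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2/\beta(t)}\,dB_t \tag{1.2}$$

stays, by the argument of [13], within relative entropy $\varepsilon^2$ of the curve if it is given the time

$$T=\frac{\Lambda^2}{4\varepsilon^2},\qquad \Lambda=\int\sqrt\beta\,\|v_\beta\|_{L^2(\mu_\beta)}\,d\beta . \tag{1.3}$$

The first cost is linear in the size of the field and the second is quadratic.

We prove that momentum restores the linear dependence. The price is the *strain*

$$S=\int\Big(\operatorname{Var}_{\mu_\beta}(U)+2\|\nabla^{\rm s}v_\beta\|^2_{L^2(\mu_\beta)}\Big)^{1/2}d\beta,$$

where $\nabla^{\rm s}v$ is the symmetric part of the Jacobian. Unlike $\ell$, the strain does not change when space is dilated. For smooth $U$ and a start in equilibrium, our results are as follows.

1. With a suitable schedule and refreshment rate, randomized Hamiltonian Monte Carlo follows the Gibbs curve to accuracy $\varepsilon$ in time $4\Lambda S/\varepsilon^2$. A variant with speed at most one needs time $4\sqrt{d+2}\,\ell S/\varepsilon^2$. The bouncy particle, with its temperature updated at refreshments, loses at most a further factor of order $\sqrt d$. The field $v_\beta$ can be any Sobolev solution of (1.1), and only upper bounds on its norms are used for tuning (Theorem 3.1).
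2. If $U$ is convex and $\beta$ runs from $\beta_0$ to $\beta_1$, the minimal field has $S\le\sqrt{3d}\log(\beta_1/\beta_0)$. We also bound the strain for semiconvex objectives, and for objectives that are convex after a regular volume-preserving change of variables (Proposition 4.1).
3. For $d\ge3$, $\varepsilon\le1/15$ and large $S$, every local method with at most $cS^2/\varepsilon^2$ particles must in the worst case travel a total distance $c\sqrt d\,\ell S/\varepsilon^2$, where $c>0$ is absolute (Theorem 5.2).

In this regime the worst-case cost of not knowing the control is therefore determined up to a constant, and one particle with momentum attains it.

### 1.1 Related work

The action bound behind (1.3) is due to Guo, Tao and Chen [13]. He, Jiang, Lei, Wang and Zhang [14] prove a counterpart for finite reversible chains. These results need no spectral gap, and both are quadratic in the length of the curve. The control of [19] has been carried over to swarm dynamics in [1].

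For a fixed target, momentum is known to give a square-root acceleration. This was proved in $L^2$ by Cao, Lu and Wang [7], for piecewise deterministic processes by Lu and Wang [17], in a general framework of lifts by Eberle and Lörler [10], and in entropy by Lu [16]. These results combine a Poincaré or logarithmic Sobolev inequality with convexity or a lower curvature bound.

From this literature, and from [8], we borrow the test function $\langle p,v(x)\rangle$ and the use of Bochner's formula. A mixing estimate has to solve a divergence equation for every right-hand side. We need only the single equation (1.1), which is why no functional inequality enters.

The closest work on moving targets is that of Nagler, Falk and Habring [21], who analyse annealed underdamped Langevin dynamics under regularity assumptions on the path. A direct change of measure in the frame moving with $v$ produces the acceleration $\partial_tv+(v\cdot\nabla)v$, which the length and the strain do not control. Our argument avoids this term. It needs one weak spatial derivative of $v$, and for semiconvex $U$ this derivative exists automatically.

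Our results do not remove energy barriers. If substantial mass has to cross a high barrier, then $\ell$ and $S$ are large. This is consistent with the logarithmic schedules that piecewise deterministic annealing needs in general [20].

### 1.2 Outline

Section 2 introduces the velocity fields and the processes. Section 3 proves the upper bound, and Section 4 gives conditions under which the strain is small. Section 5 proves the lower bound. Three computations are deferred to Appendix A.

## 2 Background

### 2.1 Notation

We write $\mu(f)=\int f\,d\mu$ and $t_+=\max(t,0)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the $L^2$ norm for the equilibrium measure under consideration. The space $H^1(\mu)$ consists of the vector fields that lie in $L^2(\mu)$ together with their weak derivatives. The closed ball is $B(z,r)$, and $\omega_d$ is the volume of $B(0,1)$.

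We say that a probability measure $\rho$ is *$\varepsilon$-close* to $\mu$ if

$$|\rho(A)-\mu(A)|\le2\varepsilon\sqrt{\mu(A)}+4\varepsilon^2\qquad\text{for all Borel sets }A. \tag{2.1}$$

This bounds the total variation distance by $2\varepsilon+4\varepsilon^2$, and it is sharper on events of small probability.

### 2.2 Controls of the Gibbs curve

The following assumption is in force throughout.

**Assumption A1.** The function $U$ is smooth and bounded below, and $Z_\beta=\int e^{-\beta U}dx$ is finite for every $\beta>0$.

Fix $0<\beta_0<\beta_1<\infty$. Let $\pi_\beta=e^{-\beta U}/Z_\beta$ be the density of $\mu_\beta$. Then $U$ has all moments under $\mu_\beta$, and

$$\partial_\beta\pi_\beta=g_\beta\pi_\beta,\qquad g_\beta:=\mu_\beta(U)-U .$$

**Definition 2.1.** A *control* at $\beta$ is a field $v\in H^1(\mu_\beta)$ such that $\mu_\beta(\langle v,\nabla f\rangle)=\mu_\beta(g_\beta f)$ for all $f\in C_c^\infty$. Equivalently,

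$$\nabla\cdot v-\beta\langle v,\nabla U\rangle=-g_\beta\quad\text{almost everywhere}. \tag{2.2}$$

Its *strain* is $\sigma(v)=\big(\|g_\beta\|^2+2\|\nabla^{\rm s}v\|^2\big)^{1/2}$.

The Wasserstein speed of the Gibbs curve is

$$|\mu'|(\beta)=\sup\{\mu_\beta(g_\beta f): f\in C_c^\infty,\ \|\nabla f\|\le1\}.$$

This is the norm of the minimal field of [19, Theorem 3.6]. It is bounded on $[\beta_0,\beta_1]$ whenever the Poincaré constants of the $\mu_\beta$ are. That is the case under the growth assumptions of [19], and for convex $U$ by [3].

### 2.3 Annealing with momentum

For each $\beta$ we consider a *flight dynamics* for a pair $(x,p)$ that preserves a product measure $\mu_\beta\otimes\nu_\beta$. We treat three choices.

* **(N) Newtonian flights.** Here $\dot x=p$, $\dot p=-\nabla U(x)$ and $\nu_\beta=\mathcal N(0,\beta^{-1}I)$.
* **(R) Relativistic flights** [18]. With $W(p)=\sqrt{1+|p|^2}$, let $\dot x=\nabla W(p)$, $\dot p=-\beta\nabla U(x)$ and $\nu_\beta\propto e^{-W}$. The speed is less than one.
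* **(B) Bouncy flights** [5]. Let $\nu_\beta$ be uniform on the unit sphere and $\dot x=c(\beta)p$, for a continuous positive speed $c$. At rate $c(\beta)\beta\langle p,\nabla U(x)\rangle_+$ the vector $p$ is reflected in the hyperplane orthogonal to $\nabla U(x)$.

The flows (N) and (R) conserve energy and volume, so they exist for all times and preserve $\mu_\beta\otimes\nu_\beta$. For the invariance of (B), see [5, 9]. It needs no growth condition on $\nabla U$, because the speed is bounded and $U$ may be modified outside a large ball.

We attach two constants to each dynamics:

| | (N) | (R) | (B) |
|---|---|---|---|
| $m(\beta)$ | $\sqrt\beta$ | $\sqrt{d+2}$ | $\sqrt d/c(\beta)$ |
| $k$ | $1$ | $1$ | $4\sqrt d$ |

Let $\beta\colon[0,T]\to[\beta_0,\beta_1]$ be a Lipschitz schedule with $\beta(0)=\beta_0$, and let $\gamma>0$. The *annealing process* starts from $X_0\sim\mu_{\beta_0}$. It is refreshed at time $0$ and at the points of an independent Poisson process of rate $\gamma$. At a refreshment time $s$ it draws a new $p\sim\nu_{\beta(s)}$, and it follows the flight dynamics with parameter $\beta(s)$ until the next refreshment.

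For (N) this is ordinary randomized Hamiltonian Monte Carlo [4] with a cooling thermostat. For (B) with $c=1$ it is the uncontrolled process of [19, 20], except that the temperature is read only at refreshments.

## 3 Following the Gibbs curve without the control

We describe the objective through upper bounds on one family of controls.

**Assumption A2.** There are integrable Borel functions $a,b\colon[\beta_0,\beta_1]\to(0,\infty)$ such that at every $\beta$ some control $v_\beta$ satisfies $\|v_\beta\|\le a(\beta)$ and $\sigma(v_\beta)\le b(\beta)$.

From now on, with integrals over $[\beta_0,\beta_1]$, we write

$$\ell=\int a\,d\beta,\qquad\Lambda=\int\sqrt\beta\,a\,d\beta,\qquad\ell_m=\int ma\,d\beta,\qquad S=\int b\,d\beta .$$

Our main result is the following.

**Theorem 3.1.** *Assume A1 and A2, and let $X$ be the annealing process for (N), (R) or (B).*

*(i) For every $t\in[0,T]$, the law of $X_t$ is $\varepsilon$-close to $\mu_{\beta(t)}$, where*

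$$\varepsilon^2=\frac1\gamma\int_0^T\beta'(s)^2\,\big(\gamma\,m(\beta(s))\,a(\beta(s))+k\,b(\beta(s))\big)^2\,ds. \tag{3.1}$$

*(ii) A prescribed accuracy $\varepsilon>0$ is attained, with $\beta(T)=\beta_1$, by the choice*

$$T=\frac{4k\,\ell_mS}{\varepsilon^2},\qquad\gamma=\frac{kS}{\ell_m},\qquad\int_{\beta_0}^{\beta(t)}\Big(\frac{ma}{\ell_m}+\frac bS\Big)d\beta=\frac{2t}T. \tag{3.2}$$

Before the proof we look at a case where everything is explicit.

### 3.1 The Gaussian case

Let $U(x)=\frac12x^T\Sigma^{-1}x$ and $\beta_1=2\beta_0$. The field $v_\beta(x)=-x/(2\beta)$ is a control, with

$$\|v_\beta\|=\tfrac12\beta^{-3/2}\sqrt{\operatorname{tr}\Sigma},\qquad\sigma(v_\beta)=\sqrt d/\beta .$$

Theorem 3.1 lets (N) halve the temperature in time at most $\sqrt{d\operatorname{tr}\Sigma}/\varepsilon^2$.

Now let $\lambda$ be the largest eigenvalue of $\Sigma$. Under (1.2), the variance $V$ along the corresponding eigenvector satisfies $V'\ge-2V/\lambda$ for every schedule. The diffusion therefore needs time of order at least $\lambda$. In fixed dimension, momentum replaces $\lambda$ by $\sqrt\lambda$.

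### 3.2 The general case

The first step lifts a control to phase space. The function $\varphi$ below is a multiple of $\langle p,v(x)\rangle$, and $\chi$ is its image under the generator. The proof is in Appendix A.1.

**Lemma 3.2.** *Let $v$ be a control at $\beta$, and let $(P_t)$ be the semigroup of the flight dynamics on $L^2(\mu_\beta\otimes\nu_\beta)$. There are $\varphi,\chi\in L^2(\mu_\beta\otimes\nu_\beta)$ such that*

*(a) $P_t\varphi=\varphi+\int_0^tP_s\chi\,ds$ for all $t\ge0$;*

*(b) $\int\varphi(x,p)\,\nu_\beta(dp)=0$ and $\int\chi(x,p)\,\nu_\beta(dp)=-g_\beta(x)$ for almost every $x$;*

*(c) $\|\varphi\|\le m(\beta)\|v\|$ and $\|\chi\|\le k\,\sigma(v)$.*

The next lemma is the central estimate. It says that the cooling can change the mean of an observable only if that observable fluctuates over a single flight.

**Lemma 3.3.** *Let $v$ be a control at $\beta$ and let $r>0$. Let $Z_t=(Y_t,p_t)$ be a flight started from $\mu_\beta\otimes\nu_\beta$. Let $\tau$ be an independent exponential time of rate $\gamma$, and put $\theta=\min(\tau,r)$. Then, for every bounded Borel function $w\colon[0,r]\times\mathbb R^d\to\mathbb R$,*

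$$\Big|\int_0^r\gamma e^{-\gamma t}\mu_\beta(g_\beta w_t)\,dt\Big|\le\big(\gamma m(\beta)\|v\|+k\sigma(v)\big)\Big(\mathbb E\big[(w_\theta(Y_\theta)-w_0(Y_0))^2\big]\Big)^{1/2}.$$

*Proof.* Define

$$\Xi=\gamma\varphi(Z_\theta)-\chi(Z_\theta)\mathbf 1_{\{\tau<r\}} .$$

We condition $\Xi$ on each end of the flight. By Lemma 3.2(a), the derivative of $e^{-\gamma t}P_t\varphi$ is $-e^{-\gamma t}P_t(\gamma\varphi-\chi)$. Hence

$$\mathbb E[\Xi\mid Z_0]=\gamma\Big(\int_0^re^{-\gamma t}P_t(\gamma\varphi-\chi)\,dt+e^{-\gamma r}P_r\varphi\Big)(Z_0)=\gamma\varphi(Z_0),$$

and (b) gives $\mathbb E[\Xi\mid Y_0]=0$.

By stationarity, $Z_\theta$ has law $\mu_\beta\otimes\nu_\beta$ and is independent of $\tau$. So (b) also gives $\mathbb E[\Xi\mid\tau,Y_\theta]=g_\beta(Y_\theta)\mathbf 1_{\{\tau<r\}}$. Together these yield

$$\mathbb E\big[\Xi\,(w_\theta(Y_\theta)-w_0(Y_0))\big]=\int_0^r\gamma e^{-\gamma t}\mu_\beta(g_\beta w_t)\,dt .$$

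Since $(\mathbb E\,\Xi^2)^{1/2}\le\gamma\|\varphi\|+\|\chi\|$, the claim follows from (c) and Cauchy–Schwarz. ∎

Lemma 3.3 involves a control at one temperature only. For this reason no regularity of $\beta\mapsto v_\beta$ is needed.

*Proof of Theorem 3.1.* For (i) we may assume $\varepsilon<\infty$. It suffices to treat $t=T$, since shortening the horizon decreases (3.1). We abbreviate $\mu_s=\mu_{\beta(s)}$ and $g_s=g_{\beta(s)}$, and introduce the probability measure

$$\tilde\mu=e^{-\gamma T}\mu_0+\int_0^T\gamma e^{-\gamma(T-s)}\mu_s\,ds .$$

*Step 1: a balance identity.* Let $w$ be bounded and Borel on $[0,T]\times\mathbb R^d$. Let $\mathbb E_s$ refer to the stationary flight of Lemma 3.3 with parameters $\beta(s)$ and $r=T-s$. Set

$$\Delta_sw=w_{s+\theta}(Y_\theta)-w_s(Y_0),\qquad\hat w_s=\int_s^T\gamma e^{-\gamma(t-s)}w_t\,dt .$$

Stationarity gives

$$\mathbb E_s[\Delta_sw]=\mu_s(\hat w_s)+e^{-\gamma(T-s)}\mu_s(w_T)-\mu_s(w_s).$$

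The function $\hat w_s(x)$ is bounded and Lipschitz in $s$, uniformly in $x$, with $\partial_s\hat w_s=\gamma(\hat w_s-w_s)$. By the product rule and Fubini's theorem, $\mu_s(\hat w_s)$ is absolutely continuous, with

$$\frac d{ds}\mu_s(\hat w_s)=\beta'(s)\mu_s(g_s\hat w_s)+\gamma\,\mathbb E_s[\Delta_sw]-\gamma e^{-\gamma(T-s)}\mu_s(w_T).$$

We integrate over $[0,T]$ and use $\hat w_T=0$ to obtain

$$\tilde\mu(w_T)-\mathbb E_0[w_\theta(Y_\theta)]=I(w)+\gamma\int_0^T\mathbb E_s[\Delta_sw]\,ds, \tag{3.3}$$

where $I(w)=\int_0^T\beta'(s)\mu_s(g_s\hat w_s)\,ds$. Lemma 3.3 and Cauchy–Schwarz in $s$ give

$$|I(w)|\le\varepsilon\Big(\gamma\int_0^T\mathbb E_s[(\Delta_sw)^2]\,ds\Big)^{1/2}. \tag{3.4}$$

*Step 2: two choices of $w$.* Fix a Borel set $A$. Let $u_s(x)\in[0,1]$ be the probability that $X_T\in A$ when the process is started by a refreshment at time $s$ and position $x$. Thus $u_T=\mathbf 1_A$. The Markov property at the next refreshment gives

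$$\mathbb E_s[\Delta_su\mid Y_0]=0,\qquad\mathbb E_0[u_\theta(Y_\theta)]=\mathbb P(X_T\in A).$$

Put $Q=\gamma\int_0^T\mathbb E_s[(\Delta_su)^2]\,ds$, which is at most $\gamma T$. Taking $w=u$ in (3.3) and (3.4), we get

$$|\tilde\mu(A)-\mathbb P(X_T\in A)|\le\varepsilon\sqrt Q .$$

To bound $Q$ we take $w=u^2$. Since $\Delta_su$ is conditionally centred, $\mathbb E_s[\Delta_s(u^2)]=\mathbb E_s[(\Delta_su)^2]$. Moreover $|\Delta_s(u^2)|\le2|\Delta_su|$. So (3.3) and (3.4) give $Q\le\tilde\mu(A)+2\varepsilon\sqrt Q$, and therefore $\sqrt Q\le2\varepsilon+\sqrt{\tilde\mu(A)}$. Hence

$$|\tilde\mu(A)-\mathbb P(X_T\in A)|\le\varepsilon\sqrt{\tilde\mu(A)}+2\varepsilon^2. \tag{3.5}$$

*Step 3: from $\tilde\mu$ to $\mu_T$.* We integrate by parts in $s$. Then we use Cauchy–Schwarz, together with $\|g_\beta\|\le b(\beta)$ and $k\ge1$, to find

$$|\mu_T(A)-\tilde\mu(A)|=\Big|\int_0^Te^{-\gamma(T-s)}\beta'(s)\mu_s(g_s\mathbf 1_A)\,ds\Big|\le\varepsilon\sqrt{\tilde\mu(A)} .$$

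In particular $\sqrt{\tilde\mu(A)}\le\varepsilon+\sqrt{\mu_T(A)}$. Adding (3.5) proves (2.1), and so (i).

For (ii), note that $\|g_\beta\|$ is continuous and positive, so $b$ is bounded away from zero. The schedule (3.2) is therefore Lipschitz. It satisfies $\beta'\,(\gamma ma+kb)=2kS/T$ almost everywhere. The right-hand side of (3.1) then equals $4k^2S^2/(\gamma T)=\varepsilon^2$. ∎

### 3.3 On the number of gradient evaluations

The flights (N) and (R) are idealized, since they require solving a differential equation. The process (B) can be simulated exactly.

**Proposition 3.4.** *Assume A1 and A2, and let $\nabla U$ be $L$-Lipschitz. Given $X_0$, the process (B) with $c(\beta)=\beta^{-1/2}$ and the parameters (3.2) can be simulated with an expected number of gradient evaluations of at most*

$$2+\frac{128\,d}{\varepsilon^2}\Big(S^2+\sqrt L\,\Lambda S\Big).$$

*Proof.* The bounce rate is $q_+$, where $q=\sqrt\beta\,\langle p,\nabla U(x)\rangle$, and $|\dot q|\le L$ between events. We use thinning. The gradient is evaluated at all multiples of $L^{-1/2}$, at refreshments and at proposals. Let $q_0$ be the value of $q$ just after the last evaluation, and let $\alpha\le L^{-1/2}$ be the time since then. Bounces are proposed at rate $(q_0)_++L\alpha\ge q_+$.

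Rejections occur at rate at most $2L\alpha\le2\sqrt L$. So the expected number of evaluations that are not bounces is at most $1+\gamma T+3\sqrt L\,T$. The same bound holds for the bounces that directly follow such an evaluation.

After a bounce we have $q_0\le0$, so bounces that directly follow a bounce occur at rate at most $\sqrt L$. The total is at most $2+2\gamma T+7\sqrt L\,T$. Finally, (3.2) gives $T=16d\Lambda S/\varepsilon^2$ and $\gamma T=64dS^2/\varepsilon^2$. ∎

For comparison, running (1.2) for the time (1.3) with steps of size $1/L$ takes of order $L\Lambda^2/\varepsilon^2$ steps. The gain is in the dependence on $\sqrt L\,\Lambda$. We do not claim an improved dependence on $d$.

## 4 Controls of small strain

The controlled bouncy particle of [19] is constructed under the assumption that the minimal field is Lipschitz. A Lipschitz constant $C$ gives $\|\nabla^{\rm s}v\|\le C\sqrt d$, so Theorem 3.1 applies to smooth objectives in that setting. The following conditions are stated in terms of $U$ alone.

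**Proposition 4.1.** *Assume A1, and let $|\mu'|$ be bounded on $[\beta_0,\beta_1]$.*

*(i) If $\nabla^2U\ge-KI$ with $K\ge0$, then A2 holds with*

$$a=|\mu'|,\qquad b=\sqrt{3\operatorname{Var}_{\mu_\beta}(U)}+\sqrt{2K\beta}\,|\mu'| .$$

*(ii) Let $U\circ\Psi$ be convex, where $\Psi$ is a smooth volume-preserving diffeomorphism. Suppose that $\Psi$ and $\Psi^{-1}$ are $M$-Lipschitz, and that $|\partial_w\nabla\Psi|\le M_2|w|$ for all $w\in\mathbb R^d$. Then A2 holds with*

$$a=M^2|\mu'|,\qquad b=M^2\big(3\sqrt d/\beta+2M_2|\mu'|\big).$$

The proof is in Appendix A.2. It uses the varentropy inequality [12]: if $e^{-V}$ is proportional to a log-concave probability density on $\mathbb R^d$, then the variance of $V$ under that density is at most $d$. Combining this inequality with (i) and Theorem 3.1 gives the following.

**Corollary 4.2.** *Let $U$ be convex and satisfy A1, and let $\ell=\int|\mu'|\,d\beta$ be the Wasserstein length of the Gibbs curve. With $a=|\mu'|$, $b=\sqrt{3d}/\beta$ and the parameters (3.2), the process (R) follows the curve to accuracy $\varepsilon$ in time*

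$$T\le\frac{12\,d\,\ell\,\log(\beta_1/\beta_0)}{\varepsilon^2}.$$

*The same holds for (B) at unit speed, with $28d^{3/2}$ in place of $12d$.*

In the semiconvex case with $K\le L$, Propositions 3.4 and 4.1(i) give a gradient count in which the coefficient of $\Lambda^2/\varepsilon^2$ is of order $d\sqrt{KL}$. The quadratic term is thus caused by negative curvature alone. The next examples show that the strain can be small even if the curvature is unbounded below or the spectral gap is exponentially small.

**Example 4.3 (A curved valley).** Let $U(x)=q_1^2+\kappa q_2^2$ be the Rosenbrock function, with $q_1=x_1-1$, $q_2=x_2-x_1^2$ and $\kappa\ge1$. Its Hessian is not bounded below. Under $\mu_\beta$ the variables $q_1,q_2$ are independent centred Gaussians. Pulling back the Gaussian control gives

$$v_\beta=-\frac1{2\beta}\begin{pmatrix}q_1\\q_2+2x_1q_1\end{pmatrix},\qquad\nabla v_\beta=-\frac1{2\beta}\begin{pmatrix}1&0\\2q_1&1\end{pmatrix}.$$

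For $\beta\ge1$, Assumption A2 therefore holds with $a=C\beta^{-3/2}$ and $b=C/\beta$, where $C$ does not depend on $\kappa$.

**Example 4.4 (Local minima).** Let $d=1$, $x^2\le U(x)\le\frac32x^2$ and $U''\ge-K$. Such a function can have strict local minima besides the origin, and then the Poincaré constant grows exponentially in $\beta$.

For $\beta\ge1$, comparison with Gaussians gives $\mu_\beta(U^2)\le C\beta^{-2}$. Consider the solution $v=-\pi_\beta^{-1}\int_{-\infty}^x\partial_\beta\pi_\beta$ of (1.1). Writing the integral over the tail on the side of $x$, we find

$$|v(x)|\le Ce^{\beta U(x)}\int_{|x|}^\infty(y^2+\beta^{-1})e^{-\beta y^2}dy\le C\beta^{-3/2}e^{\beta U(x)-0.9\beta x^2}.$$

Hence $|\mu'|\le\|v\|\le C\beta^{-3/2}$, and Proposition 4.1(i) allows $b=C(1+\sqrt K)/\beta$.

For a sum of objectives in separate variables, norms and strains add in squares. So for the sum of the two examples, (N) follows the geometric schedule $\beta(t)=\beta_1^{t/T}$ with $T=O(\varepsilon^{-2}\log^2\beta_1)$, uniformly in $\kappa$.

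## 5 A lower bound for local particle methods

One might hope to improve on Theorem 3.1 by letting many particles estimate the control. We show that in the worst case this cannot reduce the total distance travelled.

**Definition 5.1.** A *local method with $n$ particles* receives $n$ independent samples from $\mu_{\beta_0}$ and an independent random seed. It produces, measurably, a union $\Gamma$ of at most $n$ compact rectifiable curves, and an output point in $\Gamma$. For given samples and seed, the output must not change if $U$ is replaced by a function that agrees with $U$ on a neighbourhood of $\Gamma$. The *distance travelled* is the sum of the lengths of the curves.

The particles may start anywhere, share all information and use unlimited memory and computation. The interacting bouncy particle method of [19] is local. The process (R) is a local method with one particle, and by Theorem 3.1 it reaches accuracy $\varepsilon$ within the distance $4\sqrt{d+2}\,\ell S/\varepsilon^2$.

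**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $0<\varepsilon\le1/15$, $\ell>0$ and $S\ge S_0(d,\varepsilon)$. Then there are an interval $[1,\beta_1]$, functions $a,b$ on it with integrals $\ell,S$, and a family $\mathcal U$ of objectives satisfying A1 and A2 with these $a,b$, such that the following holds.*

*Suppose that a local method has $n\le cS^2/\varepsilon^2$ particles, and that for every $U\in\mathcal U$ its expected distance travelled is at most*

$$D=\frac{c\sqrt d\,\ell S}{\varepsilon^2}.$$

*Then for some $U\in\mathcal U$,*

$$\mathbb P(\text{output}\in\operatorname{argmin}U)\le\varepsilon^2,\qquad\mu_{\beta_1}(\operatorname{argmin}U)\ge16\varepsilon^2 .$$

*In particular, the law of the output is not $\varepsilon$-close to $\mu_{\beta_1}$.*

We use the standard device of hiding a small well in a plateau. The work lies in shaping the well so that no power of $d$ and no logarithm is lost.

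Let $U_0(x)=\psi(|x|)$, where $\psi$ is smooth and convex, vanishes exactly on $[0,1]$, and is a polynomial of degree two for large arguments. After multiplying $\psi$ by a large constant we may assume that

$$\int(1+U_0)e^{-U_0}dx\le2\omega_d. \tag{5.1}$$

Let $\eta\colon\mathbb R\to[0,1]$ be smooth, with $\eta=1$ on $(-\infty,0]$, $\eta=0$ on $[1,\infty)$ and $|\eta'|\le2$. For small $r\le1/(2d)$, define $\beta_1>1$ and $F$ by

$$r^de^{\beta_1}=200\varepsilon^2,\qquad e^{-\beta_1F(x)/2}=e^{-\beta_1/2}+\big(1-e^{-\beta_1/2}\big)\,\eta\big(d(1-|x|/r)\big). \tag{5.2}$$

Then $F$ is smooth and takes values in $[0,1]$. It vanishes outside $B(0,r)$ and equals $1$ on $B(0,r(1-1/d))$. The family $\mathcal U_r$ consists of $U_0$ and the functions

$$U^z=U_0-F(\cdot-z),\qquad|z|\le1-1/d .$$

**Lemma 5.3.** *Let $d\ge3$ and $\varepsilon\le1/15$. There are an absolute constant $C$ and a constant $C'$ depending only on $d$ such that every member of $\mathcal U_r$ satisfies A2 on $[1,\beta_1]$ with*

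$$b(\beta)=C\varepsilon^2r^{-d/2}e^{(\beta-\beta_1)/2}+\frac{C'}r,\qquad a(\beta)=\frac rd\,b(\beta).$$

The controls are constructed in Appendix A.3.

*Proof of Theorem 5.2.* Since $d\ge3$ and $\beta_1=O(\log(1/r))$, Lemma 5.3 gives

$$S=(2C\varepsilon^2+o(1))\,r^{-d/2}\quad\text{as }r\to0,\qquad\ell=\frac rd\,S. \tag{5.3}$$

By continuity in $r$, every large value of $S$ is attained, and we may assume $S^2r^d\le9C^2\varepsilon^4$. A dilation of space multiplies $a$ and all distances by the same factor and leaves $b$ unchanged. It is therefore enough to treat the value of $\ell$ in (5.3).

For $U^z$ and $1\le\beta\le\beta_1$, relations (5.1) and (5.2) give $\omega_d\le Z_\beta\le3\omega_d$. Since $(1-1/d)^d\ge1/4$, it follows that

$$\mu_{\beta_1}(\operatorname{argmin}U^z)\ge\frac{r^de^{\beta_1}}{12}\ge16\varepsilon^2 .$$

At $\beta=1$, the Gibbs measures of $U^z$ and $U_0$ differ by at most $(e-1)r^d$ in total variation. Their $n$ initial samples can thus be coupled so that they agree except with probability $2nr^d$.

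Let $\Gamma$ be the set produced for $U_0$. If the samples agree and $\operatorname{dist}(z,\Gamma)>r$, then by locality the output for $U^z$ lies in $\Gamma$, and so it is not a minimizer.

We now use the tube inequality of Hotelling [15]: the closed $r$-neighbourhood of a curve of length $l$ has volume at most $\omega_dr^d+\omega_{d-1}r^{d-1}l$. For a polygon this holds because each segment adds at most the volume of a cylinder. The general case follows by inscribing polygons.

Choose $z$ uniformly in $B(0,1-1/d)$, a ball of volume at least $\omega_d/4$. Since $\omega_{d-1}\le\sqrt d\,\omega_d$, the probability of returning a minimizer of $U^z$, averaged over $z$, is at most

$$2nr^d+4\big(nr^d+\sqrt d\,r^{d-1}D\big)\le\frac{10c\,S^2r^d}{\varepsilon^2}\le90c\,C^2\varepsilon^2 .$$

With $c=1/(90C^2)$, this probability is at most $\varepsilon^2$ for some $z$. Finally, (2.1) gives probability at least $4\varepsilon^2$ to every set of Gibbs mass at least $16\varepsilon^2$. So the output is not $\varepsilon$-close to $\mu_{\beta_1}$. ∎

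**Remark 5.4 (Scope of the lower bound).** Some bound on $n$ is necessary, because importance sampling with unlimited initial samples solves the problem without moving any particle. Also, Theorem 5.2 concerns distance in the worst case. It does not show that the gradient count in Proposition 3.4 is optimal, and it does not exclude gains from interaction on particular objectives.

## A Deferred proofs

### A.1 Proofs of Section 3

*Proof of Lemma 3.2.* Write $\mathsf A=\nabla^{\rm s}v(x)$ and $w=\beta\langle v,\nabla U\rangle$. By (2.2), $w=\operatorname{tr}\mathsf A+g_\beta$. In this proof $\mathbb E$ denotes integration in $p$ against $\nu_\beta$. We first verify (b) and (c). In each case $\varphi$ is odd in $p$, so $\mathbb E\varphi=0$.

*Case (N).* Let $\varphi=\beta\langle p,v\rangle$ and $\chi=\beta p^T\mathsf Ap-w$. Then $\mathbb E\varphi^2=\beta|v|^2$. The quadratic form $\beta p^T\mathsf Ap$ has mean $\operatorname{tr}\mathsf A$ and variance $2|\mathsf A|^2$. Hence $\mathbb E\chi=-g_\beta$ and $\|\chi\|=\sigma(v)$.

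*Case (R).* Here $\nabla W=p/W$ and $\nabla^2W\le I/W$. Let $\varphi=\langle p,v\rangle$ and

$$\chi=\langle\mathsf Ap,\nabla W\rangle-w=\delta-g_\beta,\qquad\delta:=\langle\mathsf Ap,\nabla W\rangle-\operatorname{tr}\mathsf A .$$

Integration by parts gives $\mathbb E[pp^T/W]=I$, and $\mathbb E[\delta f]=\mathbb E\langle\mathsf Ap,\nabla_pf\rangle$ for $f=1$ and $f=\delta$. Therefore $\mathbb E\delta=0$ and

$$\mathbb E\delta^2=\mathbb E\langle\mathsf Ap,\mathsf A\nabla W\rangle+\mathbb E\langle\mathsf Ap,\nabla^2W\,\mathsf Ap\rangle\le2|\mathsf A|^2 .$$

So $\|\chi\|\le\sigma(v)$. Next, $\mathbb EW=\mathbb E[1/W]+d\le d+1$, and

$$\mathbb E|p|^2=\mathbb E[\nabla_p\cdot(Wp)]=d\,\mathbb EW+d\le d(d+2).$$

By rotational symmetry, $\mathbb E\varphi^2\le(d+2)|v|^2$.

*Case (B).* Let $e=\nabla U/|\nabla U|$, with any fixed unit vector where $\nabla U=0$. Put

$$\varphi=\frac d{c(\beta)}\langle p,v\rangle,\qquad\chi=d\,p^T\mathsf Ap-\xi w,\qquad\xi=2d\,\langle p,e\rangle_+^2 .$$

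Then $\mathbb E\varphi^2=d|v|^2/c(\beta)^2$. On the sphere,

$$\mathbb E(p^T\mathsf Ap)^2=\frac{(\operatorname{tr}\mathsf A)^2+2|\mathsf A|^2}{d(d+2)} .$$

Thus $d\,p^T\mathsf Ap$ has mean $\operatorname{tr}\mathsf A$ and variance at most $2|\mathsf A|^2$. Likewise $\mathbb E\xi=1$ and $\mathbb E\xi^2\le6$. Writing

$$\chi=(d\,p^T\mathsf Ap-\operatorname{tr}\mathsf A-g_\beta)-(\xi-1)w,$$

we get $\mathbb E\chi=-g_\beta$ and $\|\chi\|\le\sigma(v)+\sqrt5\,\|w\|$. Since $\|w\|\le\sqrt d\,\|\mathsf A\|+\|g_\beta\|\le\sqrt{1+d/2}\,\sigma(v)$, we conclude that $\|\chi\|\le4\sqrt d\,\sigma(v)$.

It remains to prove (a). The formulas in terms of $\mathsf A$ and $w$ define $\varphi_v$ and $\chi_v$ linearly for any field $v$. For $v\in C_c^\infty$, the function $\chi_v$ is the generator applied to $\varphi_v$. Then (a) is the chain rule, or Dynkin's formula in case (B).

The $P_t$ are contractions, so (a) is preserved under $L^2$ limits of the pair $(\varphi,\chi)$. Mollification thus gives (a) for compactly supported fields in $H^1$. Finally, take cutoffs $\zeta_R(x)\to1$ with values in $[0,1]$ and $|\nabla\zeta_R|\le2/R$. For a control $v$, we have $\varphi_{\zeta_Rv}\to\varphi_v$ and

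$$\chi_{\zeta_Rv}=\zeta_R\chi_v+\varphi_v\langle\dot x,\nabla\zeta_R\rangle\to\chi_v$$

in $L^2$, because $\chi_v\in L^2$ and $\nu_\beta$ has all moments. ∎

### A.2 Proofs of Section 4

*Proof of Proposition 4.1.* (i) Let $\mathcal L=\Delta-\beta\langle\nabla U,\nabla\rangle$. This operator is essentially self-adjoint on $C_c^\infty$ in $L^2(\mu_\beta)$ [2, Corollary 3.2.2]. For $f\in C_c^\infty$, the integrated Bochner formula gives

$$\|\nabla^2f\|^2=\|\mathcal Lf\|^2-\beta\,\mu_\beta\big(\langle\nabla f,\nabla^2U\,\nabla f\rangle\big)\le\|\mathcal Lf\|^2+K\beta\|\nabla f\|^2 .$$

The inequality extends to the domain of $\mathcal L$ by closure, and so does $\mu_\beta(g_\beta f)\le|\mu'|\,\|\nabla f\|$.

For $\delta>0$ let $h_\delta=(\delta-\mathcal L)^{-1}g_\beta$. Then $\|\mathcal Lh_\delta\|\le\|g_\beta\|$ and

$$\delta\|h_\delta\|^2+\|\nabla h_\delta\|^2=\mu_\beta(g_\beta h_\delta)\le|\mu'|\,\|\nabla h_\delta\| .$$

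Hence $\|\nabla h_\delta\|\le|\mu'|$, and $\delta h_\delta\to0$ in $L^2$ as $\delta\to0$. The fields $\nabla h_\delta$ are bounded in $H^1(\mu_\beta)$, and $\mathcal Lh_\delta\to-g_\beta$. Any weak limit $v$ is therefore a control, with

$$\|v\|\le|\mu'|,\qquad\|\nabla v\|^2\le\|g_\beta\|^2+K\beta\,|\mu'|^2. \tag{A.1}$$

This proves (i).

(ii) Let $\Phi=\Psi^{-1}$. The image of $\mu_\beta$ under $\Phi$ is the Gibbs measure of the convex function $U\circ\Psi$. In particular $\|g_\beta\|\le\sqrt d/\beta$, by the varentropy inequality. Testing with functions $f\circ\Phi$ shows that the image curve has speed at most $M|\mu'|$. By (A.1) it has a control $\tilde v$ with $\|\tilde v\|\le M|\mu'|$ and $\|\nabla\tilde v\|\le\|g_\beta\|$.

A change of variables in Definition 2.1 shows that $v=(\nabla\Psi\,\tilde v)\circ\Phi$ is a control for $U$. It satisfies $\|v\|\le M^2|\mu'|$, and the chain rule gives

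$$\|\nabla v\|\le M\big(M_2\|\tilde v\|+M\|\nabla\tilde v\|\big)\le M^2\big(M_2|\mu'|+\|g_\beta\|\big).$$

The claim follows from $\sigma(v)\le\|g_\beta\|+\sqrt2\,\|\nabla v\|$ and $M\ge1$. ∎

### A.3 Proofs of Section 5

*Proof of Lemma 5.3.* Below, $C$ denotes absolute constants and $C'$ denotes constants depending only on $d$, through the fixed choice of $\psi$ and of the density $\zeta$ introduced below. Fix $z$ and $\beta\in[1,\beta_1]$. Let $\pi,Z$ be the density and the normalizing constant for $U^z$, and let $\pi^0,Z^0$ be those for $U_0$. We construct a smooth $J$ with $\nabla\cdot J=\partial_\beta\pi$ and take $v=-J/\pi$.

*Step 1: splitting the source.* Put $q=e^{\beta F(\cdot-z)}-1$, so that $\pi=(Z^0\pi^0+q)/Z$. Let

$$h=\partial_\beta(q/Z),\qquad\bar h=\int h\,dx=-\partial_\beta(Z^0/Z).$$

By (5.1) and (5.2), $\omega_d\le Z\le3\omega_d$ and $|\partial_\beta Z|/Z=|\mu_\beta(U^z)|\le1$. Hence $h$ is radial about $z$ and supported in $B(z,r)$, and

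$$|h|\le\frac\lambda{\omega_dr^d},\qquad|\bar h|\le\lambda,\qquad\lambda:=2r^de^\beta=400\varepsilon^2e^{\beta-\beta_1}\le2 .$$

Fix a smooth radial probability density $\zeta$ supported in $B(0,1/(2d))$, and write $\zeta_z=\zeta(\cdot-z)$. Then

$$\partial_\beta\pi=\underbrace{\tfrac{Z^0}Z\partial_\beta\pi^0-\bar h(\pi^0-\zeta)}_{\phi_1}+\underbrace{\bar h(\zeta_z-\zeta)}_{\phi_2}+\underbrace{h-\bar h\zeta_z}_{\phi_3},$$

and each $\phi_i$ has integral zero.

*Step 2: the flux.* For a smooth radial function $\phi$, the field

$$R[\phi](x)=x\int_0^1\phi(tx)t^{d-1}dt=\frac x{d\omega_d|x|^d}\int_{B(0,|x|)}\phi$$

is smooth and has divergence $\phi$. Its Jacobian has $d-1$ tangential eigenvalues of modulus $|R[\phi]|/|x|$, and its trace is $\phi$. Therefore

$$|\nabla R[\phi]|\le|\phi|+2d\,|R[\phi]|/|x|. \tag{A.2}$$

Let $R_z$ be the same construction centred at $z$. We set $J=J_1+J_2+J_3$, where

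$$J_1=R[\phi_1],\qquad J_2=-\bar h\,z\int_0^1\zeta_{tz}\,dt,\qquad J_3=R_z[\phi_3].$$

Then $\nabla\cdot J_i=\phi_i$. Write $G(x)=(1+|x|^2)e^{-\beta U_0(x)}$. We estimate the three fields in turn.

* We have $|\phi_1|\le C'G$. For $|x|\le1$ this gives $|J_1|\le C'|x|$. For $|x|>1$ we replace the integral over $B(0,|x|)$ by minus the integral over its complement. Convexity gives $\psi(|x|+t)\ge\psi(|x|)+\psi(t)$, and so $|J_1|\le C'G$. By (A.2), $|\nabla J_1|\le C'G$ everywhere.
* The field $J_2$ is supported in $B(0,1)$, and it is bounded by $C'$ together with its Jacobian.
* The field $J_3$ vanishes outside $B(z,1/(2d))\subset B(0,1)$. On that ball, $\bar hR_z[\zeta_z]$ and its Jacobian are bounded by $C'$. The remaining part $R_z[h]$ is estimated by Step 1 and (A.2).

With $\rho=\max(|x-z|,r)$, we obtain

$$|J|\le C'G+\frac{\lambda\rho^{1-d}}{d\omega_d}\mathbf 1_{B(0,1)},\qquad|\nabla J|\le C'G+\frac{3\lambda\rho^{-d}}{\omega_d}\mathbf 1_{B(0,1)}. \tag{A.3}$$

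*Step 3: the norms.* We have $1/\pi\le3\omega_de^{\beta U_0-\beta F(\cdot-z)}$. For $d\ge3$,

$$\int\rho^{2-2d}dx\le4\omega_dr^{2-d},\qquad\int\rho^{-2d}dx=2\omega_dr^{-d}.$$

The factors $\omega_d$ cancel in the singular terms, and (A.3) gives

$$\|v\|\le C'+C\lambda\,\frac rd\,r^{-d/2},\qquad\|\nabla J/\pi\|\le C'+C\lambda r^{-d/2}. \tag{A.4}$$

Since $|\nabla v|\le(|\nabla J|+\beta|J||\nabla U^z|)/\pi$, it remains to estimate $\int\beta^2|J|^2|\nabla U^z|^2\pi^{-1}dx$. The region $|x|>1$ contributes at most $C'\beta^2$. In the unit ball the integrand vanishes outside $B(z,r)$. Differentiating (5.2) gives $\beta_1|\nabla F|e^{-\beta_1F/2}\le4d/r$. As $F\le1$, it follows that

$$\frac{\beta^2|\nabla U^z|^2}\pi\le\frac{48\,\omega_dd^2}{r^2}\,e^{\beta_1-\beta}\qquad\text{on }B(z,r).$$

By (A.3), the square root of the contribution of $B(z,r)$ is at most

$$\Big(C'+\frac{\lambda r^{1-d}}{d\omega_d}\Big)\sqrt{48}\,d\,\omega_d\,r^{d/2-1}e^{(\beta_1-\beta)/2}\le\frac{C'}r+C\lambda r^{-d/2}e^{(\beta_1-\beta)/2},$$

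where we used $r^de^{\beta_1}\le1$.

Finally, $\|g_\beta\|\le C'$ and $\beta\le\beta_1\le d/r$. Inserting the value of $\lambda$, we find

$$\sigma(v)\le C\varepsilon^2r^{-d/2}e^{(\beta-\beta_1)/2}+C'/r .$$

After enlarging $C$ and $C'$, (A.4) also gives $\|v\|\le(r/d)\,b(\beta)$. For $U_0$ itself the same construction applies with $q=0$. ∎
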